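\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hc}{^{\mathsf H}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\pf}{p_{\rm fail}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Complex-Frequency Synchronization Under Logarithmic Voltage Regulation:
A Sharp Parametric Condition and Nonlinear Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study converters under dispatchable virtual oscillator control with a
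logarithmic voltage regulator and a measurement filter, coupled through a
static network. He, H\"aberle, and D\"orfler proved complex-frequency
synchronization for a linear fast model of this system, under a parametric
condition that presupposes bounds on the unknown synchronous state. We show
that the fast model synchronizes for almost all initial states whenever the
Euclidean norm of the setpoint mismatch is below $1/\sqrt2$ times the algebraic
connectivity, and that this constant is optimal. We then treat the nonlinear
closed loop. If the mismatch is smaller by a further explicit factor, a
synchronous steady state exists and has an explicit region of attraction, for
every voltage gain $\alpha$ and every filter constant. Without the filter, the
fraction of initial voltages that miss this state is then exponentially small
in the ratio of connectivity to $\alpha$. Under only a spectral condition, but
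for small $\alpha$, the fraction is $O(\alpha\ln^2\alpha)$ uniformly in the
filter constant, and it is zero for generic setpoints if there is no filter.
Finally, we construct a network in which a second stable state occurs for
arbitrarily small gain and mismatch. The exponential bound is therefore of the
right order, and almost global stability does not hold in general.
\end{abstract}

\begin{IEEEkeywords}
Complex droop control, complex frequency, grid-forming control, region of
attraction, synchronization stability.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{hases} and amplitudes cannot be analyzed separately in a lossy
network of grid-forming converters. Complex frequency \cite{Milano}, the
logarithmic derivative of the complex voltage, describes both at once. It is
particularly well suited to dispatchable virtual oscillator control (dVOC).

The first stability results for dVOC
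\cite{Colombino,Gross,Subotic} are almost global, but they require setpoints
that solve the power-flow equations and lines with a common $r/\ell$ ratio. To
dispense with both requirements, He, H\"aberle, and D\"orfler \cite{He}
introduced complex-frequency synchronization and a dVOC variant that regulates
the filtered logarithm of the voltage. They replace the closed loop by two
linear systems. The fast one freezes the regulator, and the slow one linearizes
the power flow. Their parametric theorem \cite[Th.~2]{He} gives synchronization
of the fast system. Its hypothesis includes a simple dominant eigenvalue and
bounds on the very state whose stability is in question. No theorem in
\cite{He} links the two linear systems to the closed loop.

Subsequent nonlinear results concern a quadratic regulator without a filter.
The closest one is \cite{HeNL}, which proves almost global stability of a
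drooped state in nonuniform networks. It retains the bounds on the synchronous
state, limits the voltage gain by the connectivity, and needs voltage setpoints
proportional to the moduli of the dominant eigenvector. The results in
\cite{HeQ,HeP} address converters connected to a stiff grid. These analyses do
not cover the model of \cite{He}, where the filter adds a lag and the logarithm
makes the growth rate unbounded near zero voltage.

In this paper, we strengthen the theorem of \cite{He} in two ways. First, we
give a condition that involves only the network and the setpoints. It yields
the spectral gap and the nonvanishing of the dominant eigenvector, both of
which were assumed before, and its constant is optimal
(Theorem~\ref{th:fast}). Second, we pass to the nonlinear closed loop, with no
frozen variables and no linearized power flow. A stronger condition of the same
form gives a steady state with an explicit region of attraction for all gains
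and filter constants. For the unfiltered loop, it also gives an exponential
bound on the fraction of initial states outside the basin
(Theorem~\ref{th:par}). For small voltage gain, a spectral hypothesis weaker
than those of \cite{He} makes this fraction small uniformly in the filter
constant, and generically zero without the filter (Theorem~\ref{th:spec}). A
counterexample shows that the fraction need not vanish, however small the gain
and the mismatch (Theorem~\ref{th:cex}).

Several ingredients have precedents. The quadratic Lyapunov functions are
adapted from \cite{He}. Comparing a Euclidean mismatch with the algebraic
connectivity is customary for Kuramoto networks \cite{DB}. Invariant cones are
an established route to spectral gaps and dominance \cite{Rugh,Forni}, and the
scale invariance of a logarithmic nonlinearity is classical \cite{BBM}. The
counterexample uses the fact, known for coupled lasers \cite{Liertzer}, that
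added gain can switch a network off, together with a scaling argument in the
manner of \cite{FF}.

\textit{Notation:} We write $\norm{\cdot}$ for the Euclidean or induced norm,
$\circ$ for the entrywise product, and $\one$ for the all-ones vector. Moduli,
logarithms, and exponentials of vectors are entrywise. We set
$\Pi=I-\one\one\tp/N$ and $J=I-2\Pi$. The coherence of $x\in\C^N\setminus\{0\}$
is $a(x)=|\one\tp x|^2/(N\norm{x}^2)\in[0,1]$.

\section{System Description and Problem Statement}

\textit{1) Power Network:} There are $N\ge2$ converters with terminal voltages
$v\in\C^N$ and currents $i=Yv$. As in \cite{He}, shunt loads are absorbed into
the setpoints, so that $Y$ is a complex symmetric Laplacian. Let $\varphi$ be
the rotation angle of the controllers and $L=e^{j\varphi}Y$. We assume that the
graph is connected and that each edge weight $w_{kl}=-L_{kl}$ has positive real
part. Then $G=\re L$ is a real Laplacian. We use
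\begin{equation*}
\lambda=\lambda_2(G)>0,\qquad
\chi=\max_{\rm edges}\frac{|w_{kl}|}{\re w_{kl}}\ge1,
\end{equation*}
and $\norm{z}_G^2=z\hc Gz=\re z\hc Lz\ge\lambda\norm{\Pi z}^2$.

\textit{2) Converter Control:} The control law of \cite{He} is
\begin{equation*}
\begin{aligned}
\dot v_k&=j\omega_0v_k+\eta e^{j\varphi}(\overline{\varsigma}_k^{\star}v_k-i_k)
 +\eta\alpha(u_k^\star-f_k)v_k,\\
\tau_f\dot f_k&=\ln|v_k|-f_k,
\end{aligned}
\end{equation*}
with gains $\eta,\alpha>0$, normalized power setpoints
$\overline{\varsigma}_k^{\star}$, and logarithmic voltage setpoints $u_k^\star$.
Put $x=e^{-j\omega_0t}v$ and $\tau=\eta\tau_f$, and measure time in units of
$1/\eta$. The closed loop becomes
\begin{equation}\label{eq:sys}
\dot x=Ax-\alpha f\circ x,\qquad \tau\dot f=\ln|x|-f,
\end{equation}
where $A=\diag(\kappa)-L$ and
$\kappa_k=e^{j\varphi}\overline{\varsigma}_k^{\star}+\alpha u_k^\star$.

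We allow $\tau=0$, which means $f=\ln|x|$. The vector field then extends to a
log-Lipschitz field on $\C^N$, and solutions are unique and global. For
$\tau>0$, a solution ends if some $x_k$ reaches zero.

Our conditions use the \emph{relative mismatch}
\begin{equation}\label{eq:nu}
\nu=\sqrt2\,\norm{\Pi\kappa}/\lambda .
\end{equation}
It ignores any offset common to all setpoints. If the voltage setpoints are
equal, it does not depend on $\alpha$.

\textit{3) Problem Statement:} The fast system of \cite{He} is
\begin{equation}\label{eq:fast}
\dot x=Ax,
\end{equation}
where the frozen term $-\alpha f$ is included in $\kappa$. A solution achieves
\emph{complex-frequency synchronization} if all $\dot x_k/x_k$ tend to a common
constant. By \cite[Th.~2]{He}, almost all solutions of \eqref{eq:fast} do so
under the following three hypotheses. One simple eigenvalue of $A$ has strictly
largest real part. In the synchronous state, phase differences are at most
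$\bar\delta<\pi/2$ and amplitude ratios are within $\bar\gamma<1$ of one.
Finally,
\begin{equation}\label{eq:old}
\max_k\re\kappa_k<\tfrac{1+\cos\bar\delta}{2}(1-\bar\gamma)^2\lambda .
\end{equation}
We seek a condition that needs no knowledge of the synchronous state, and we
ask how much of the conclusion holds for \eqref{eq:sys}.

\section{System Reformulation}

\subsection{Synchronous Profiles}

\begin{definition}
A \emph{profile} is a vector $\phi\in\C^N$ with no zero entry such that, for
some $s\in\C$,
\begin{equation*}
M_\phi\phi=0,\qquad M_\phi:=A-\alpha\diag(\ln|\phi|)-sI .
\end{equation*}
A solution of \eqref{eq:sys} \emph{converges to $\phi$} if it exists for all
$t\ge0$, and $x_k/x_1\to\phi_k/\phi_1$ for all $k$ and
$\Pi(f-\ln|\phi|)\to0$, exponentially fast.
\end{definition}

A profile gives the steady state $x=e^{\re s/\alpha+jt\im s}\phi$,
$f=\ln|x|$. Rescaling $\phi$ changes $s$ but not $M_\phi$, and we identify
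proportional profiles.

\subsection{Exact Separation of the Common Mode}

The logarithm decouples the voltage ratios from the overall voltage level,
whatever the time scales.

\begin{lemma}\label{lem:common}
The ratios $x_k/x_l$ and the vector $\Pi f$ obey an autonomous system that
depends on $\kappa$ only through $\Pi\kappa$. If a solution converges to
$\phi$, then $\dot x_k/x_k\to j\im s$ and
$|x_k|\to e^{\re s/\alpha}|\phi_k|$ exponentially for all $k$.
\end{lemma}

\begin{proof}
Let $\sigma\in\C$, and let $(\beta,b)$ be any solution of
$\dot\beta=\sigma-\alpha b$, $\tau\dot b=\re\beta-b$. If $(x,f)$ solves
\eqref{eq:sys}, then $(e^\beta x,f+b\one)$ solves it with $\kappa+\sigma\one$
in place of $\kappa$. This proves the first claim.

For the second, put $\beta=\ln|x_1/\phi_1|$ and $b=f_1-\ln|\phi_1|$. Up to
exponentially decaying terms, $\dot x_k/x_k=s-\alpha b$ and
$\dot\beta=\re s-\alpha b$, while $\tau\dot b=\beta-b$. The characteristic
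polynomial $\tau z^2+z+\alpha$ is Hurwitz, so $\beta$ and $b$ tend to
$\re s/\alpha$ exponentially.
\end{proof}

Thus convergence to a profile gives both complex-frequency synchronization and
voltage stabilization. We call a profile locally exponentially stable if it is
so for the autonomous system of Lemma~\ref{lem:common}.

\begin{definition}
Draw $x(0)$ uniformly from the unit sphere of $\C^N$ and set $f(0)=\ln|x(0)|$.
For a given profile, $\pf$ is the probability that the solution does not
converge to it.
\end{definition}

By Lemma~\ref{lem:common}, the radius of the sphere is immaterial. For
$\tau=0$, the equality $\pf=0$ means convergence from almost all initial states.

\section{Stability Analysis Methods and Results}

\subsection{Complex-Frequency Synchronization of the Fast System}

\begin{condition}\label{c:spec}
(Spectral condition): $A$ has a simple eigenvalue $\mu_1$ whose real part
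exceeds that of every other eigenvalue, and its eigenvector $\phi^1$ has no
zero entry.
\end{condition}

Condition~\ref{c:spec} is part of the hypotheses of both \cite[Th.~1]{He} and
\cite[Th.~2]{He}. It can be certified from the data alone.

\begin{theorem}\label{th:fast}
If $\nu<1$, then Condition~\ref{c:spec} holds, and every other eigenvalue $\mu$
satisfies $\re\mu\le\re\mu_1-(1-\nu)\lambda$. Every solution of \eqref{eq:fast}
with $(\phi^1)\tp x(0)\ne0$ achieves complex-frequency synchronization at
$\mu_1$. For each $\nu>1$, there is a two-node system in which almost no
solution does.
\end{theorem}

All remaining proofs are in the Appendix. Unlike \eqref{eq:old}, the condition
$\nu<1$ limits the spread of the setpoints and leaves their level free. It
allows edge weights with arbitrary imaginary parts. If also
$\max_k\re\kappa_k\le\lambda/2$, the proof shows that the nondominant modes
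decay, as required in \cite{He}. The condition $\nu<1$ does not cover every case
of \eqref{eq:old}, but Proposition~\ref{pr:loc} and Theorem~\ref{th:spec} below
apply under the hypotheses of \cite{He}.

\subsection{Parametric Analysis of the Nonlinear System}

We first note that \eqref{eq:old}, read at a steady state, guarantees local
stability with no separation of time scales.

\begin{proposition}\label{pr:loc}
Let $\alpha>0$ and $\tau\ge0$. Let $\phi$ be a profile, with steady-state
logarithmic voltages $u^s=\ln|\phi|+(\re s/\alpha)\one$. If
$\max_k\re(\kappa_k-\alpha u_k^s)<\lambda\,a(\phi)$, then $\phi$ is locally
exponentially stable.
\end{proposition}

The bounds $\bar\delta$ and $\bar\gamma$ give
$a(\phi)\ge\cos^2(\bar\delta/2)(1-\bar\gamma)^2$, so this hypothesis follows
from \eqref{eq:old} with $f$ frozen at $u^s$. The next result also supplies the
steady state and a region of attraction.

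\begin{condition}\label{c:par}
(Parametric condition): $\chi\nu\le1/5$.
\end{condition}

\begin{theorem}\label{th:par}
Let Condition~\ref{c:par} hold, and let $\alpha>0$ and $\tau\ge0$.
\begin{enumerate}
\item[(a)] There is a profile $\phi=e^{\vartheta^s}$ with $\one\tp\vartheta^s=0$,
\begin{equation*}
|\vartheta^s_k-\vartheta^s_l|\le\frac{5\nu}{4}\ \ \forall k,l,\qquad
\Bigl|s-\frac{\one\tp\kappa}{N}\Bigr|\le\frac{\chi\nu^2\lambda}{N}.
\end{equation*}
\item[(b)] Write $x=e^\vartheta$ and
\begin{equation*}
W=\norm{\Pi\vartheta-\vartheta^s}^2+\alpha\tau\norm{\Pi f-\re\vartheta^s}^2 .
\end{equation*}
If $W(0)\le1/(8\chi^2)$, then the solution converges to $\phi$, and
$W(t)\le W(0)e^{-2t\min\{\lambda/7,\,1/\tau\}}$.
\item[(c)] Suppose $\tau=0$. If $\alpha\le\lambda/4$, every solution with
$a(x(0))\ge1/3$ converges to $\phi$. For every $\alpha>0$,
\begin{equation}\label{eq:exp}
\pf\le N\exp\bigl(8-2(1-\nu)\lambda/\alpha\bigr).
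\end{equation}
\end{enumerate}
\end{theorem}

Parts (a) and (b) need no knowledge of the steady state in their hypothesis on
the parameters, and the constants do not depend on $N$, $\alpha$, or $\tau$.
Part (a) also bounds the error of the linear power-flow approximation. The
frequency $\omega_0+\eta\im(\one\tp\kappa)/N$ predicted by \cite[Th.~3]{He} is
off by at most $\eta\chi\nu^2\lambda/N$. Part (c) is the nonlinear counterpart
of the ``almost all initial states'' in \cite[Th.~2]{He}. It is informative
once $\lambda/\alpha$ exceeds a constant multiple of $1+\ln N$.

\subsection{Spectral Analysis of the Nonlinear System}

For small gain, the mismatch can be arbitrary as long as
Condition~\ref{c:spec} holds.

\begin{theorem}\label{th:spec}
Fix $L$, and let $A^0=\diag(\kappa^0)-L$ satisfy Condition~\ref{c:spec}. There
are $c,C>0$ such that the following holds whenever
$\norm{\Pi(\kappa-\kappa^0)}\le c$ and $0<\alpha\le c$.
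\begin{enumerate}
\item[(a)] There is a profile within $C\alpha$ of a unit dominant eigenvector
of $A$. For every $\tau\ge0$, it is locally exponentially stable and
$\pf\le C\alpha\ln^2(1/\alpha)$.
\item[(b)] If the eigenvalues of $A^0$ have distinct real parts and no
eigenvector of $A^0$ has a zero entry, then $\pf=0$ for $\tau=0$.
\end{enumerate}
The hypothesis of (b) holds for Lebesgue-almost every $\kappa^0\in\C^N$.
\end{theorem}

Hence, on every network of our class and for almost all power setpoints,
however large, the unfiltered closed loop is almost globally stable once
$\alpha$ is small enough. The admissible range of $\alpha$ depends on the data
and is not explicit.

\subsection{Limits of Almost Global Stability}

One might expect $\pf=0$ whenever $\nu$ and $\alpha/\lambda$ are small. This is
false, even if the thresholds may depend on the network.

\begin{theorem}\label{th:cex}
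There are a network with a uniform $r/\ell$ ratio and a constant $C$ with the
following property. For every sufficiently small $\alpha>0$, there is $\kappa$
with $\norm{\kappa}\le C\alpha$ such that Condition~\ref{c:par} holds and, for
every $\tau\ge0$, the system \eqref{eq:sys} has a second locally exponentially
stable profile. For the profile of Theorem~\ref{th:par},
$\pf\ge e^{-C/\alpha}$.
\end{theorem}

So the dependence of \eqref{eq:exp} on $\alpha$ is optimal up to the constant
in the exponent, and a genericity assumption in Theorem~\ref{th:spec}(b) cannot
be avoided. The uniqueness and global stability of the equilibrium of the slow
model \cite[Th.~3]{He} do not carry over to \eqref{eq:sys}.

\section{Case Studies}\label{sec:case}

\textit{1) Two Converters:} Take $w_{12}=1$ and $\kappa=(j\nu,-j\nu)$. Then
$\lambda=2$, the relative mismatch is $\nu$, and $A$ has eigenvalues
$-1\pm\sqrt{1-\nu^2}$. For $\nu>1$, these have equal real parts. When both modes
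are excited, $\dot x_1/x_1$ is periodic and nonconstant. This proves the last
claim of Theorem~\ref{th:fast}.

\textit{2) The 3-Bus System of \cite{He}:} There, $\lambda\approx14.2$ and
$\varphi=\pi/4$, so resistive-inductive branches have $\chi\le\sqrt2$.
Theorem~\ref{th:fast} covers $\norm{\Pi\kappa}\le10$~pu, and
Condition~\ref{c:par} covers $\norm{\Pi\kappa}\le1.4$~pu. In the latter range,
Theorem~\ref{th:par}(b) applies to the static-network model at the nominal gain
$\alpha=5$. It also applies at $\alpha=10$, where \cite{He} reports overlapping
time scales. The bound \eqref{eq:exp} is vacuous at $\alpha=5$ and is below
$2\cdot10^{-6}$ at $\alpha=1$.

\textit{3) A Network With a Second Stable State:} Let $w=2+j$, which
corresponds to $\varphi=\pi/2$ and lines with $X/R=2$. The network consists of
a hub, labeled $0$, and two identical arms. Each arm has $m$ inner nodes and
$m^2$ outer nodes. Every inner node is joined to the hub with weight $8w/m$,
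and to every outer node of its arm with weight $10w/m^3$.

For large $m$, this is the network of Theorem~\ref{th:cex}. In the second state,
the arms are nearly in antiphase and their contributions almost cancel at the
hub. The logarithm turns the exponentially small hub voltage into a growth rate
that stays fixed as $\alpha\to0$. This extra growth rate damps the in-phase
mode more strongly than the antiphase mode. The state is synchronous, but its
voltage level has collapsed.

\section{Conclusion}

The fast model synchronizes under the sharp, directly checkable condition
$\nu<1$. Under $\chi\nu\le1/5$, the nonlinear closed loop has a stable
synchronous state for every gain and filter constant. Without the filter, the
complement of its basin is exponentially small in $\lambda/\alpha$, and this
order cannot be improved. With the filter, we obtain only the bound
$O(\alpha\ln^2\alpha)$ for small $\alpha$. Whether the filtered loop is almost
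globally stable for generic setpoints remains open. Line dynamics, inner loops,
and current limits have not been considered.

\appendix

\begin{proof}[Proof of Theorem~\ref{th:fast}]
\textit{Spectral gap.} Let $c$ and $r$ be the center and radius of the smallest
disc containing all $\kappa_k$. Then $c=\sum\pi_k\kappa_k$ is a convex
combination of points on the boundary circle. If $r>0$, the identity
$\sum\pi_k(\kappa_k-c)=0$ gives $\pi_kr\le(1-\pi_k)r$, so $\pi_k\le1/2$. Since a
weighted mean minimizes the weighted squared deviation,
\begin{equation*}
r^2=\textstyle\sum\pi_k|\kappa_k-c|^2\le\frac12\norm{\Pi\kappa}^2 .
\end{equation*}
Thus $K=\diag(\kappa)-cI$ satisfies $\norm K\le\nu\lambda/2$. Put
$\tilde A=K-L+\frac\lambda2I$. As $JL=-L$ and $J$ is unitary,
\begin{equation}\label{eq:cone}
\begin{aligned}
\re z\hc J\tilde Az&=\re z\hc JKz+\norm z_G^2
 +\tfrac\lambda2\bigl(\norm z^2-2\norm{\Pi z}^2\bigr)\\
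&\ge\tfrac12(1-\nu)\lambda\norm z^2 .
\end{aligned}
\end{equation}
For an eigenpair $(\mu,z)$ of $\tilde A$, the left side is $(\re\mu)\,z\hc Jz$.
Hence $|\re\mu|\ge(1-\nu)\lambda/2$, and $\re\mu$ has the sign of $z\hc Jz$. The
same holds with $tK$ in place of $K$ for $t\in[0,1]$. At $t=0$, exactly one
eigenvalue, counted with multiplicity, lies in the right half-plane. By
continuity, this remains true at $t=1$.

This proves the gap and shows that $a:=a(\phi^1)>1/2$. The other eigenvalues of
$A$ have real part less than $\re c-\lambda/2$, which is nonpositive if
$\max_k\re\kappa_k\le\lambda/2$.

\textit{No zero entry.} Let $y$ be the orthogonal projection of $\one$ onto
$\C\phi^1$. Then $y=a\one+z$ with $z\perp\one$. The numbers
$\rho_l=y_l(\bar y_l-1)$ sum to zero because $y-\one\perp y$. Since $y$ is an
eigenvector, $(y-\one)\hc Ay=0$, that is, $z\hc Lz=\sum\kappa_l\rho_l$.
Therefore
\begin{equation}\label{eq:rho}
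\lambda\norm z^2\le\norm{\Pi\kappa}\,\norm\rho
=\nu\lambda\norm\rho/\sqrt2 .
\end{equation}
Suppose that $y_k=0$. Then $z_k=-a$ and $\rho_k=0$. Put $q=2a-1\in(0,1]$ and
$t^2=\sum_{l\ne k}|z_l|^2$, so that $\norm z^2=t^2+a^2$. We have
\begin{equation*}
\rho_l+a(1-a)=|z_l|^2+q\re z_l-j\im z_l ,
\end{equation*}
whose squared modulus is at most $|z_l|^4+2q|z_l|^3+|z_l|^2$. Adding a constant
to numbers with zero sum does not decrease their Euclidean norm. Summing over
$l\ne k$ thus gives $\norm\rho^2\le t^4+2qt^3+t^2$. Since $4a^2-1=q^2+2q$,
\begin{equation*}
2\norm z^4-\norm\rho^2\ge t^2(t-q)^2+2qt^2+2a^4>0 .
\end{equation*}
This contradicts \eqref{eq:rho}.

\textit{Synchronization.} As $A$ is symmetric, $(\phi^1)\tp$ is its dominant
left eigenvector. If $(\phi^1)\tp x(0)\ne0$, then $e^{-\mu_1t}x(t)$ tends to a
nonzero multiple of $\phi^1$. Hence $\dot x_k/x_k=(Ax)_k/x_k\to\mu_1$.
Sharpness was shown in Section~\ref{sec:case}.
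\end{proof}

We will use the following fact twice. If $z\perp x\neq0$, then
$|\one\tp z|^2/N\le(1-a(x))\norm z^2$, and so
\begin{equation}\label{eq:perp}
\norm z_G^2\ge\lambda\,a(x)\norm z^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pr:loc}]
Linearize \eqref{eq:sys} in the coordinates $(\vartheta,f)$, where
$x=e^\vartheta$. By Lemma~\ref{lem:common}, we may work modulo multiples of
$\one$. Choose the variations $\tilde\vartheta$ and $\tilde f$ to have zero mean
for the weights $|\phi_k|^2$. Then $z=\phi\circ\tilde\vartheta$ and
$q=\phi\circ\tilde f$ lie in $\phi^\perp$. With $P$ the orthogonal projector
onto $\phi^\perp$,
\begin{equation*}
\dot z=PM_\phi z-\alpha q,\qquad \tau\dot q=\phi\circ\re\tilde\vartheta-q .
\end{equation*}
The cross terms cancel in the derivative of $\norm z^2+\alpha\tau\norm q^2$,
which equals $2\re z\hc M_\phi z-2\alpha\norm q^2$. By \eqref{eq:perp} and the
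hypothesis, $\re z\hc M_\phi z<0$ for $z\ne0$. So the linearization is Hurwitz.
\end{proof}

The normalized power flow is
$F_k(\vartheta)=\sum_lw_{kl}(1-e^{\vartheta_l-\vartheta_k})$, and
\eqref{eq:sys} reads $\dot\vartheta=\kappa-F(\vartheta)-\alpha f$.

\begin{lemma}\label{lem:mono}
Let $\delta\perp\one$, $\sqrt2\chi\norm\delta\le r$, and
$\sqrt2\chi\norm\vartheta_G\le b\sqrt\lambda$, with $r>0$ and $b\ge0$. Then
$\re\delta\hc\bigl(F(\vartheta+\delta)-F(\vartheta)\bigr)\ge
\sigma(b,r)\norm\delta_G^2$, where
\begin{equation*}
\sigma(b,r)=2-\cosh(b+r)-\Bigl(b+\frac r2\Bigr)\frac{\sinh(b+r)}{b+r}.
\end{equation*}
In particular, $\sigma(0,\frac14)>\frac45$ and $\sigma(\frac14,\frac12)>\frac17$.
\end{lemma}

\begin{proof}
For an edge $\{k,l\}$, put $d=\vartheta_l-\vartheta_k$ and
$\Delta=\delta_l-\delta_k$. Then $|d|\le b/\chi$, and both $|\Delta|$ and
$|\delta_k+\delta_l|$ are at most $\sqrt2\norm\delta\le r/\chi$. The edge
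contributes $w_{kl}$ times
\begin{multline*}
\bar\Delta\,\bigl(\sinh(d+\Delta)-\sinh d\bigr)\\
-(\bar\delta_k+\bar\delta_l)\bigl(\cosh(d+\Delta)-\cosh d\bigr).
\end{multline*}
Let $S=b+r$, and integrate along the segment from $d$ to $d+\Delta$. The first
term differs from $|\Delta|^2$ by at most
\begin{equation*}
|\Delta|^2\bigl(\cosh(S/\chi)-1\bigr)\le|\Delta|^2(\cosh S-1)/\chi .
\end{equation*}
The second has modulus at most
$\sqrt2\norm\delta\,|\Delta|\,(|d|+|\Delta|/2)\sinh(S)/S$.

Now use $|w_{kl}|\le\chi\re w_{kl}$ and sum over the edges. By the
Cauchy--Schwarz inequality, the second terms contribute at most
\begin{equation*}
\tfrac{\sinh S}{S}\sqrt2\chi\norm\delta
\bigl(\norm\delta_G\norm\vartheta_G+\tfrac12\norm\delta_G^2\bigr)
\le\tfrac{\sinh S}{S}\bigl(b+\tfrac r2\bigr)\norm\delta_G^2 ,
\end{equation*}
where we used $\norm\delta\le\norm\delta_G/\sqrt\lambda$. The two numerical
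values are $0.842\ldots$ and $0.157\ldots$.
\end{proof}

\begin{lemma}\label{lem:dist}
Let $\tau=0$, let $\zeta\in\C^N$ have no zero entry, and let $s\in\C$. Along a
nonzero solution, let $y$ be the orthogonal projection of $\zeta$ onto $\C x$,
and put $\xi=y-\zeta$. Then
\begin{equation*}
\tfrac12\tfrac{d}{dt}\norm\xi^2\le
\re\xi\hc\bigl(A-\alpha\diag(\ln|\zeta|)-sI\bigr)y+\tfrac\alpha e\norm\xi^2 .
\end{equation*}
\end{lemma}

\begin{proof}
Differentiating $\norm\xi^2=\norm\zeta^2-|\zeta\hc x|^2/\norm x^2$ and using
$\xi\perp y$ gives
\begin{equation*}
\tfrac12\tfrac d{dt}\norm\xi^2=\re\xi\hc(Ay-\alpha y\circ\ln|y|-sy).
\end{equation*}
Write $y_k/\zeta_k=\rho e^{j\theta}$. It remains to show that
\begin{equation*}
-\rho(\rho-\cos\theta)\ln\rho\le|\rho e^{j\theta}-1|^2/e .
\end{equation*}
For $\rho\ge1$, the left side is nonpositive. For $\rho<1$, we have
$0\le-\rho\ln\rho\le1/e$ and $\rho-\cos\theta\le|\rho e^{j\theta}-1|^2$. The
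last inequality is affine in $\cos\theta$ and holds at $\cos\theta=\pm1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:par}]
(a) On $\one^\perp$, define
$\Psi(\vartheta)=\Pi(F(\vartheta)+\alpha\re\vartheta-\kappa)$. Let
$R=1/(4\sqrt2\chi)$. For $\norm\vartheta\le R$, Lemma~\ref{lem:mono} with base
point $0$ gives
\begin{equation}\label{eq:brouwer}
\re\vartheta\hc\Psi(\vartheta)\ge\tfrac45\norm\vartheta_G^2
-\norm{\Pi\kappa}\,\norm\vartheta .
\end{equation}
Condition~\ref{c:par} says that $\norm{\Pi\kappa}\le\frac45\lambda R$, so the
right side is nonnegative when $\norm\vartheta=R$. By Brouwer's theorem, $\Psi$
has a zero $\vartheta^s$ with $\norm{\vartheta^s}\le R$. Then
$\kappa-F(\vartheta^s)-\alpha\re\vartheta^s=s\one$ for some $s$, so
$e^{\vartheta^s}$ is a profile.

From \eqref{eq:brouwer},
\begin{equation}\label{eq:ts}
\sqrt2\norm{\vartheta^s}_G\le\tfrac54\nu\sqrt\lambda ,
\end{equation}
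which gives $|\vartheta_k^s-\vartheta_l^s|\le5\nu/4\le1/4$. Moreover,
\begin{equation*}
Ns-\one\tp\kappa=2\textstyle\sum_{\rm edges}w_{kl}
\bigl(\cosh(\vartheta^s_l-\vartheta^s_k)-1\bigr).
\end{equation*}
Its modulus is at most $1.02\chi\norm{\vartheta^s}_G^2\le\chi\nu^2\lambda$.

(b) The errors $\delta=\Pi\vartheta-\vartheta^s$ and
$g=\Pi f-\re\vartheta^s$ satisfy
\begin{equation*}
\dot\delta=-\Pi\bigl(F(\vartheta^s+\delta)-F(\vartheta^s)\bigr)-\alpha g,
\quad \tau\dot g=\re\delta-g .
\end{equation*}
When $W\le1/(8\chi^2)$, \eqref{eq:ts} allows us to apply Lemma~\ref{lem:mono}
with $b=1/4$ and $r=1/2$. The cross terms cancel, and
$\frac12\dot W\le-\frac\lambda7\norm\delta^2-\alpha\norm g^2$. The claim follows.

(c) By Lemma~\ref{lem:common}, we may replace $A$ by the matrix $\tilde A$ of
\eqref{eq:cone}, in which $\norm K\le\lambda/10$.

\textit{Coherent states converge.} Let $\alpha\le\lambda/4$ and $a=a(x(t))$.
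Apply Lemma~\ref{lem:dist} with $\zeta=\one/\sqrt N$. Here $\norm\xi^2=1-a$,
$\norm y^2=a$, $\norm{\Pi y}^2=a(1-a)$, and $\xi\hc Ly=y\hc Ly$. Thus
\begin{equation*}
\tfrac12\dot a\ge\lambda a(1-a)-\tfrac\lambda{10}\sqrt{a(1-a)}
-\tfrac\alpha e(1-a).
\end{equation*}
This is positive at $a=1/3$, so $\{a\ge1/3\}$ is forward invariant.

Next, apply Lemma~\ref{lem:dist} with $\zeta=\phi$, for which
$M_\phi y=M_\phi\xi$. By (a),
\begin{equation*}
|\kappa_k-s|\le\norm{\Pi\kappa}+\chi\nu^2\lambda/N\le0.162\lambda ,
\end{equation*}
and $|\vartheta_k^s|\le R\le0.177$. Since $\xi\perp x$, \eqref{eq:perp} gives,
on $\{a\ge1/3\}$,
\begin{equation*}
\tfrac12\tfrac d{dt}\norm\xi^2\le
\bigl(-\tfrac\lambda3+0.162\lambda+0.545\alpha\bigr)\norm\xi^2
\le-0.03\lambda\norm\xi^2 .
\end{equation*}
Hence the solution converges to $\phi$.

\textit{The other states form a thin set.} Put
$\varepsilon=\exp(4-(1-\nu)\lambda/\alpha)$. We must show
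$\pf\le N\varepsilon^2$, so we may assume $\varepsilon^2<1/2$. Then
$\alpha<\lambda/4$.

A nonzero solution that does not converge to $\phi$ has $a<1/3$ at all times.
It therefore satisfies
$\re x\hc\tilde Ax\le(\frac1{10}+\frac12-\frac23)\lambda\norm x^2\le0$. Also,
Jensen's inequality gives
$\sum|x_k|^2\ln|x_k|\ge\norm x^2\ln(\norm x/\sqrt N)$. If such a solution starts
in the ball $\norm x\le\sqrt N$, it thus stays there.

Let $x$ and $x'$ be two such solutions in this ball, and put $\delta=x-x'$ and
$Q=\delta\hc J\delta$. Suppose that $\delta(0)\in\C\one$ and
$\norm{\delta(0)}^2>N\varepsilon^2$, so that $Q(0)>N\varepsilon^2$. As long as
$Q\ge N\varepsilon^2$, we have $\norm\delta^2\ge N\varepsilon^2$ and
$\norm{\Pi\delta}^2\le\norm\delta^2/2$.

The map $h(z)=z\ln|z|$ on $\C$ differs by at most $\varepsilon/e$ from the
Lipschitz map $z\ln\max\{|z|,\varepsilon\}$. The real derivative of the latter
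is $\ln\max\{|z|,\varepsilon\}$ times the identity, plus an operator of norm at
most one. Hence
\begin{equation*}
h(x)-h(x')=D\delta+\rho,\qquad\norm\rho\le(1+2/e)\norm\delta ,
\end{equation*}
where $D$ is real diagonal with
$D_k=\int_0^1\ln\max\{|x'_k+t\delta_k|,\varepsilon\}\,dt$. We have
$D_k\ge\ln\varepsilon$. By concavity, the mean $\bar D$ of the $D_k$ is at most
$\frac12\ln(1+\varepsilon^2)\le\frac14$. Therefore
\begin{align*}
\re\delta\hc JD\delta&=\bar D\,\norm{(I-\Pi)\delta}^2-(\Pi\delta)\hc D\,\Pi\delta\\
&\le\bigl(\tfrac14+\tfrac12\ln\tfrac1\varepsilon\bigr)\norm\delta^2 .
\end{align*}
Combining this with \eqref{eq:cone} and
$\frac12(1-\nu)\lambda=\alpha(2+\frac12\ln\frac1\varepsilon)$ yields
\begin{equation*}
\tfrac12\dot Q\ge\alpha\bigl(\tfrac34-\tfrac2e\bigr)\norm\delta^2\ge0.01\alpha Q .
\end{equation*}
So $Q\to\infty$, although both solutions are bounded. This is a contradiction.

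The nonconverging initial states form a cone. After scaling to the unit ball,
they meet each complex line parallel to $\one$ in a set of diameter at most
$\varepsilon$, and hence of area at most $\pi\varepsilon^2$. The unit ball of
$\C^n$ has volume $\pi^n/n!$, so Fubini's theorem gives
$\pf\le N\varepsilon^2$.
\end{proof}

\begin{lemma}\label{lem:gain}
Let $M^0$ have a simple eigenvalue $0$ and all other eigenvalues in the open
left half-plane. There is $c>0$, depending only on $M^0$, with the following
property. Let $0<\alpha\le c$ and $\tau\ge0$. Let $\phi$ be a unit profile with
$\norm{M_\phi-M^0}\le c$, and put $\phi_{\min}=\min_k|\phi_k|$. Then $\phi$ is
locally exponentially stable, and a solution converges to it if
\begin{equation*}
\dist(\phi,\C x(0))\le c\phi_{\min},\quad
\alpha\norm{\Pi(f(0)-\ln|\phi|)}\le c\phi_{\min}.
\end{equation*}
\end{lemma}

\begin{proof}
For small $c$, zero is a simple eigenvalue of $M=M_\phi$. Let $\psi\tp M=0$ and
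$\psi\tp\phi=1$. The Lyapunov equation provides an inner product on
$\ker\psi\tp$ with $\re\langle z,Mz\rangle_*\le-\gamma\norm z_*^2$ and
$\norm z\le\norm z_*\le C\norm z$. Here $\gamma>0$, $C$, and a bound on
$\norm\psi$ depend only on $M^0$.

Write $x/(\psi\tp x)=y=\phi+z$, where $\psi\tp z=0$. Define $b$ by
$\tau\dot b=\ln|\psi\tp x|-b$, starting from the mean of $f(0)-\ln|\phi|$ if
$\tau>0$. Put $g=f-\ln|\phi|-b\one$ and $q=|\phi|\circ g$. Then
\begin{align*}
\dot z&=Mz-\alpha(I-y\psi\tp)(g\circ y),\\
\tau\dot g_k&=\ln|1+z_k/\phi_k|-g_k .
\end{align*}
While $\norm z_*\le\phi_{\min}/2$, we have $\norm{g\circ y}\le\frac32\norm q$ and
$|\phi_k|\,\bigl|\ln|1+z_k/\phi_k|\bigr|\le2|z_k|$. With $D^+$ the upper Dini
derivative and $C_1$ depending only on $M^0$, this gives
\begin{equation*}
D^+\norm z_*\le-\gamma\norm z_*+C_1\alpha\norm q,\quad
\tau D^+\norm q\le2\norm z_*-\norm q .
\end{equation*}
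For $\tau=0$, the second inequality means $\norm q\le2\norm z_*$.

Take $c$ so small that $\beta=2C_1\alpha/\gamma\le1/4$, and let
$U=\max\{\norm z_*,\beta\norm q\}$. Considering the term that attains the
maximum, we obtain $D^+U\le-\frac12\min\{\gamma,1/\tau\}\,U$. For small $c$, the
hypotheses give $U(0)<\phi_{\min}/2$. So $U$ decays exponentially. Finally,
$\ln(\psi\tp x)$ and $b$ obey a linear system with bounded forcing, so the
solution exists for all time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:spec}]
By Lemma~\ref{lem:common}, we may shift $\kappa$ so that $\mu_1=0$. Simple
eigenvalues and their projectors depend continuously on $\kappa$, so all
constants below can be chosen uniformly near $\kappa^0$.

(a) Let $\norm{\phi^1}=1$, $\psi\tp A=0$, and $\psi\tp\phi^1=1$. Consider the
equations $M_\phi\phi=0$, $\psi\tp\phi=1$ for $(\phi,s)$. They are smooth near
$(\phi^1,0)$, and their Jacobian at $\alpha=0$ is invertible because $\mu_1$ is
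simple. The implicit function theorem gives a profile $\phi=\phi^1+O(\alpha)$
with $M_\phi=A+O(\alpha)$. Lemma~\ref{lem:gain} applies to it, and
$\phi_{\min}$ is bounded away from zero.

Let $\hat x(t)=e^{At}x(0)$. For some $\gamma>0$, both
$\norm{e^{At}-\phi^1\psi\tp}$ and $\norm{Ae^{At}}$ are $O(e^{-\gamma t})$. Thus
the $k$th row of $e^{At}$ traces a curve of finite length for $t\ge0$. Its norm
is at least $|\phi^1_k|$, since $e^{At}\phi^1=\phi^1$. For $0<\varepsilon<1$,
cover the curve by $O(1/\varepsilon)$ balls of radius $\varepsilon$ centered on
it. Each center $r\tp$ satisfies $|r\tp x(0)|\le3\varepsilon$ with probability
$O(\varepsilon^2)$. So, outside an event of probability $O(\varepsilon)$,
\begin{equation}\label{eq:good}
|\hat x_k(t)|\ge2\varepsilon\quad\text{for all $k$ and $t\ge0$}.
\end{equation}
Letting $t\to\infty$ then gives $|\psi\tp x(0)|\ge2\varepsilon$.

Take $\varepsilon=C_1\alpha\ln^2(1/\alpha)$ and $T=\gamma^{-1}\ln(1/\alpha)$,
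and assume \eqref{eq:good}. As long as $\alpha\le|x_k|\le1/\alpha$ for all $k$,
we have $|f_k|\le\ln(1/\alpha)$, whatever $\tau$ is. Variation of constants and
Gronwall's inequality then give
\begin{equation*}
\norm{x(t)-\hat x(t)}\le C_2\alpha\ln^2(1/\alpha),\qquad t\le T,
\end{equation*}
with $C_2$ independent of $C_1$ and $\tau$. If $C_1\ge C_2$ and $\alpha$ is
small, \eqref{eq:good} shows that the bounds on $|x_k|$ are never attained on
$[0,T]$. So the estimate holds up to time $T$.

At that time, $\dist(\phi,\C x(T))=O(1/C_1)+O(\alpha)$ and
$\alpha\norm{f(T)-\ln|\phi|}=O(\alpha\ln(1/\alpha))$. For large $C_1$ and small
$\alpha$, Lemma~\ref{lem:gain} gives convergence. Hence $\pf=O(\varepsilon)$.

(b) Order the eigenvalues by decreasing real part, and let $\gamma>0$ be the
least gap between real parts. Up to a scalar multiple of $x$, the nonlinear
term is $\alpha x\circ\ln(\norm x/|x|)$, whose norm is at most
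$\alpha\sqrt N\norm x$. In eigenvector coordinates, let $a_i$ be the share of
the squared norm carried by the first $i$ coordinates. Then
\begin{equation*}
\dot a_i\ge2\gamma a_i(1-a_i)-C\alpha .
\end{equation*}
Given $\varepsilon\in(0,\frac12)$ and $\alpha$ small enough, each $a_i$
eventually stays in $[0,\varepsilon]$ or in $[1-\varepsilon,1]$. As $a_0=0$ and
$a_N=1$, every nonzero solution eventually stays in a prescribed small
neighborhood of one eigenline.

The eigenvectors have no zero entry. Near each eigenline, the vector field
induced on projective space is therefore a smooth $O(\alpha)$ perturbation of
the one induced by $A$. For the latter, the $i$th eigenline is a hyperbolic
equilibrium with $2(i-1)$ unstable real directions. We use the local stable
manifold theorem \cite{Shub}: for all $C^1$-small perturbations, the orbits
that stay in a fixed small neighborhood of a hyperbolic equilibrium lie in the
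local stable manifold of its continuation. For $i=1$, this continuation is
$\phi$. For $i\ge2$, the manifolds have positive codimension, so they define a
null set $\Sigma\subset\C^N$. With $\Phi_t$ the flow, every nonzero
nonconverging initial state lies in $\bigcup_{n\in\mathbb N}\Phi_n^{-1}(\Sigma)$.

The flow is not smooth, so we must check that these preimages are null. Replace
$z\ln|z|$ by $\frac12z\ln(|z|^2+\epsilon)$, with $0<\epsilon\le1$. The real
divergence of this map is at most $\ln(|z|^2+1)+1$. Solutions starting in a
ball $B$ are bounded on $[0,n]$, uniformly in $\epsilon$. By Liouville's
formula, the regularized flows satisfy
\begin{equation*}
{\rm vol}\bigl(B\cap(\Phi_n^\epsilon)^{-1}(O)\bigr)\le C_{B,n}\,{\rm vol}(O)
\end{equation*}
for every open set $O$. By uniqueness of solutions,
$\Phi_n^\epsilon\to\Phi_n$ pointwise as $\epsilon\to0$. Fatou's lemma gives the
same bound for $\Phi_n$. Choosing $O\supset\Sigma$ of arbitrarily small volume
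proves (b).

\textit{Genericity.} The set $\Omega$ of $\kappa$ for which $A$ has distinct
eigenvalues is the complement of the zero set of a nonzero complex polynomial.
It is thus connected and has full measure. Let $P_i$ be the spectral
projectors. By symmetry of $A$, $(P_i)_{kk}$ is a nonzero multiple of the
squared $k$th entry of the $i$th eigenvector. The functions
$\prod_{i<l}(\re\mu_i-\re\mu_l)^2$ and $\prod_{i,k}(P_i)_{kk}$ are real analytic
on $\Omega$, so it suffices to show that neither vanishes identically.

Take $\kappa=tb$, where $b\in\R^N$ has distinct entries, and let $t\to\infty$.
The eigenvalues are $tb_i+O(1)$, which settles the first function. Normalize
the $i$th eigenvector to have $i$th entry one. Induction on the graph distance
$d$ from $i$ to $k$ in the eigenvalue equation shows that its $k$th entry is
\begin{equation*}
t^{-d}\Bigl(\sum_{i=l_0,\dots,l_d=k}\ \prod_{n=1}^d
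\frac{w_{l_{n-1}l_n}}{b_i-b_{l_n}}+o(1)\Bigr),
\end{equation*}
where the sum is over shortest paths. Distinct shortest paths have distinct
node sets, so the sum is a nonzero polynomial in the numbers $1/(b_i-b_l)$. For
generic $b$, all these sums are nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cex}]
Use the third network of Section~\ref{sec:case}, and let
$B=-L+30\,\mathbf e_0\mathbf e_0\tp$, where $\mathbf e_0$ is the coordinate
vector of the hub.

\textit{Spectrum of $B$.} Let $H$ be an $n\times n$ matrix with nonzero leading
principal minors $H_1,\dots,H_n$, and put $H_0=1$. If $d_i/d_{i+1}\to0$, the
roots of $\det(s\diag(d)+H)$ are
\begin{equation}\label{eq:piv}
s_i=-\bigl(H_i/H_{i-1}+o(1)\bigr)/d_i .
\end{equation}
Indeed, after substituting $s=\sigma/d_i$ and dividing by
$\prod_{l>i}(d_l/d_i)$, the polynomial tends to
$\sigma^{n-i}(H_{i-1}\sigma+H_i)$.

The space $\C^N$ splits into three kinds of $B$-invariant subspaces.
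\begin{itemize}
\item Vectors supported on the inner or on the outer nodes of one arm, with
zero sum, have eigenvalue $-18w/m$ or $-10w/m^2$, respectively.
\item Vectors that are constant on each of these groups and equal on the two
arms lead to \eqref{eq:piv} with $d=(\frac12,m,m^2)$ and
\begin{equation*}
H=\begin{bmatrix}8w-15&-8w&0\\-8w&18w&-10w\\0&-10w&10w\end{bmatrix}.
\end{equation*}
The ratios of consecutive minors are $1+8j$, $(20+490j)/13$, and
$(336+648j)/37$.
\item Vectors that are constant on each group, opposite on the two arms, and
zero at the hub lead to $d=(m,m^2)$ and the lower right $2\times2$ block of
$H$. The ratios are $18w$ and $40w/9$.
\end{itemize}
All ratios have positive real part. The three eigenvalues of order $m^{-2}$
have real parts asymptotic to $-m^{-2}$ times $20$, $336/37$, and $80/9$. The
last number is the smallest.

Fix $m$ large. Then the antiphase eigenvalue $s_0\sim-40w/(9m^2)$ is simple and
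has strictly largest real part. Its unit eigenvector $\phi^0$ vanishes only at
the hub, because the $2\times2$ block has nonzero off-diagonal entries. Put
$M^0=B-s_0I$.

\textit{The second profile.} Fix $\zeta$ with $\zeta_0=1$ and
$(M^0\zeta)_0=0$, which is possible by adjusting one inner entry. Define
\begin{equation*}
\phi=\phi^0+e^{-30/\alpha}\zeta,\qquad
\kappa_k=s_0+\frac{(L\phi)_k}{\phi_k}+\alpha\ln|\phi_k| .
\end{equation*}
For small $\alpha$, $\phi$ is a profile with $s=s_0$. At the hub,
$(L\phi)_0=(30-s_0)\phi_0$ and $\alpha\ln|\phi_0|=-30$, so $\kappa_0=0$.
Elsewhere, $(L\phi)_k/\phi_k=-s_0+O(e^{-30/\alpha})$ and $\ln|\phi_k|=O(1)$, so
$\kappa_k=O(\alpha)$. Hence Condition~\ref{c:par} holds for small $\alpha$, and
$M_\phi=M^0+O(\alpha)$.

Normalize $\phi$, so that $\phi_{\min}\sim e^{-30/\alpha}$. By
Lemma~\ref{lem:gain}, $\phi$ is locally exponentially stable for every
$\tau\ge0$. It differs from the profile of Theorem~\ref{th:par}, whose phase
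differences are at most $1/4$.

If $\dist(\phi,\C x(0))\le c'\phi_{\min}^2$ for a small constant $c'$ and
$f(0)=\ln|x(0)|$, then both initial conditions of Lemma~\ref{lem:gain} are met.
This event has probability $(c'\phi_{\min}^2)^{2(N-1)}\ge e^{-C/\alpha}$.
\end{proof}

\end{document}
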